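# Fast k-means and Nearest Neighbor Search Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the algorithms that solve k-means in $o(nk)$ time depend on randomized nearest neighbor search. We show that the randomness can be removed at the price of a factor polynomial in the dimension $d$. For fixed $c>1$ and $\varepsilon>0$, we give a deterministic data structure for Euclidean $c$-approximate near neighbor search. It is built in time $n^{1+\rho+\varepsilon}d^{O(1)}$ and answers every query in time $n^{\rho+\varepsilon}d^{O(1)}$, where $\rho=1/(2c^2-1)$. More generally, it attains the whole space–time trade-off of optimal data-dependent hashing.

The same method gives a deterministic constant-factor approximation for k-means on $\{1,\dots,\Delta\}^d$ in time $nk^{\varepsilon}(d\log n\Delta)^{O(1)}$, and a one-pass version with memory $kn^{\varepsilon}(d\log n\Delta)^{O(1)}$. The approximation factors and the hidden exponents depend on the fixed parameters, so the results are aimed at dimension $n^{o(1)}$.

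## 1 Introduction

The k-means problem asks for $k$ centers minimizing the sum of squared distances from $n$ given points to their nearest centers. Comparing every point with every center takes $nk$ distance computations, which is prohibitive when $k$ is large.

Shindler, Wong and Meyerson [26] avoid this cost in their streaming algorithm by assigning each point to an approximately nearest *facility*, or provisional center. They also identify a difficulty. One random data structure serves all the queries, so its mistakes are correlated, and their concentration argument no longer applies. The mistakes even influence which facilities are stored next.

The cleanest remedy is a structure that uses no randomness and is correct and fast on every query. This is a question about nearest neighbor search itself. Since locality-sensitive hashing was introduced [17], the structures with the best space and query exponents have been randomized. Las Vegas versions are known [22, 1, 27], and Ahle [1] asked for a fully deterministic one. We construct such a structure and use the construction to cluster.

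### 1.1 Our Contributions

Our main result (Theorem 4) is a deterministic Euclidean near neighbor structure. Its space, construction time and worst-case query time match the randomized trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten [4] up to a factor $n^\varepsilon d^{O(1)}$. That trade-off is optimal for the class of list-of-points structures [4].

We also give a deterministic constant-factor algorithm for k-means on integer points (Theorem 2). It outputs at most $k$ centers and a label for each point, in time $k^\varepsilon(d\log n\Delta)^{O(1)}$ per point. Theorem 3 is a one-pass version. For $d=\omega(\log n)$, we know of no earlier deterministic constant-factor algorithm running in time $n^{1+\varepsilon}(d\log\Delta)^{O(1)}$ for all $k$.

The obstacle is that a projection cannot be checked against all pairs of data points in subquadratic time, let alone against all queries. We separate the two requirements.

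- Queries are protected by an algebraic identity that holds however the projection is chosen.
- On the data, we ask only that the projection behave well on *large subsets*. This can be enforced on the edges of an expander.

Each projection then makes modest progress, and a tree of projections compounds that progress with arbitrarily small loss in the exponent.

### 1.2 Previous Work

**Nearest neighbors.** Andoni and Indyk [3] obtained query exponent $1/c^2+o(1)$. Andoni and Razenshteyn [5] improved it to $1/(2c^2-1)+o(1)$ by extracting dense clusters and recentering them. Combining this with spherical filters [7] gives the trade-off in [4]. The outline of our Algorithm 3 comes from these papers.

The closest result to ours is by Wei [27], who attains the same trade-off without false negatives, following Pagh [22] and Ahle [1]. That construction is random, and its query time is an expectation for a query fixed in advance. This line of work, including [25], also uses the observation that a close pair stays close in at least one block of a decomposition.

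Repetition makes a random structure withstand adaptive queries with high probability [9]. Indyk [16] gave a deterministic $(3+\varepsilon)$-approximation in Hamming space using polynomial space. Deterministic subquadratic algorithms for offline problems use fast matrix multiplication [19, 2].

Two further ingredients have precedents. Dimension reduction for a given list of vectors was derandomized in [13], and expanders were used to estimate average distances in [6].

**Clustering.** General metrics require $\Omega(nk)$ time for a constant approximation [21]. Deterministic algorithms for that setting appear in [15, 20, 11].

In Euclidean space, Dupré la Tour and Saulpic [12] obtained a constant approximation in almost-linear time. Jiang, Jin, Lou and Lu [18] improved the ratio to $O(1/\varepsilon)$ in time $\tilde O(dn^{1+\varepsilon}\log\Delta)$. Streaming algorithms with small space and fast updates are given in [10]. All three are randomized.

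We use successive covering from [21] and the greedy rule of Mettu and Plaxton [20], with approximate balls as in [12]. Our part is to supply the geometric operations deterministically.

## 2 Algorithm and Theory

We count arithmetic operations on real numbers, and use rounding only to locate grid cells. Constants and exponents written $O(1)$ may depend on the fixed parameters $c,\varepsilon,\eta$. We pad $d$ to a power of two.

Let $D_1,\dots,D_d$ be the diagonal matrices formed from the rows of a $d\times d$ Hadamard matrix. For a sign matrix $G\in\{\pm1\}^{t\times d}$, put $A_b=t^{-1/2}GD_b$. Averaging $D_bG^{\mathsf T}GD_b$ over $b$ cancels its off-diagonal entries. Hence, for **every** $G$ and all vectors $u,v$,

$$\frac1d\sum_{b=1}^d\langle A_bu,A_bv\rangle=\langle u,v\rangle. \tag{1}$$

In particular, each vector has some $A_b$ that does not lengthen it. We are therefore free to choose $G$ to suit the data.

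Algorithm 1 uses this freedom to build a tree. Its parameters are a constant $W$, a shrinkage factor $K=d^{O(1)}$, and $t=O(\log K)$.

**Algorithm 1** CellTree$(Q)$

1. Let $m=|Q|$, and choose $G$ by Lemma 2.
2. For $1\le b\le d$ and $0\le j<W$, define the *cell* of $x$ to be $\varphi_{b,j}(x)=\lfloor(\lfloor GD_bx\rfloor+j\mathbf 1)/W\rfloor\in\mathbb Z^t$.
3. While, for some $b,j$, a cell holds a set $S$ of at least $m/K$ remaining points:
   - Let $z$ be the coordinatewise lower median of $S$.
   - Remove from $Q$ the points of $S$ within $60W$ of $z$, and record them as a *group* with center $z$.
4. For every $b,j$ and every nonempty cell, build a child on the remaining points of that cell.

A search for $q$ lists the groups of the current node. It then enters each child whose cell is within $\ell_1$ distance $2t/W$ of the corresponding $\varphi_{b,j}(q)$. All proofs are in the appendix.

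**Theorem 1.** *Fix $\eta\in(0,1/4]$. For $n$ points in $\mathbb R^d$, Algorithm 1 deterministically builds, in time $n^{1+2\eta}d^{O(1)}$, groups of radius at most $R=O(\eta^{-2})$. For every $q\in\mathbb R^d$, the search takes time $n^{3\eta}d^{O(1)}$ and lists groups that together contain all data points within distance $1$ of $q$.*

By scaling, we may search at any radius $r$. If a data point lies within $r$ of $q$, then inspecting one point from each listed group finds one within $(2R+1)r$.

The tree also finds facilities, because a large tight cluster must meet a group near the root. This leads to our clustering algorithm.

**Algorithm 2** Deterministic k-means$(P,k)$

1. If $P$ has at most $k$ distinct points, return them.
2. While unassigned points remain, try $r=1/n,\,2/n,\,4/n,\dots$ until a trial succeeds:
   - Let $Z$ be the group centers of a truncated cell tree on the unassigned points at radius $r$ (Lemma 3).
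   - Search for each unassigned point in $Z$ at radius $(R+1)r$.
   - The trial succeeds if at least half find a facility within $(2R+1)(R+1)r$. In that case, assign those points to the facilities found.
3. Weight each facility by its number of assigned points. Reduce the facilities to $k$ centers (Lemma 5), and give each point its facility's label.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2]$. For $n$ points in $\{1,\dots,\Delta\}^d$ and any $k\le n$, Algorithm 2 deterministically computes at most $k$ centers and an assignment of cost at most $\varepsilon^{-O(1)}\mathrm{OPT}$. Its running time is $nk^\varepsilon(d\log n\Delta)^{O(1)}$.*

Here OPT allows arbitrary centers in $\mathbb R^d$, and the exponent in the approximation factor is absolute.

**Theorem 3.** *For fixed $\varepsilon>0$ and a stream of known length $n$ in $\{1,\dots,\Delta\}^d$, a deterministic one-pass algorithm finds at most $k$ centers of cost $O_\varepsilon(\mathrm{OPT})$. It uses memory $kn^\varepsilon(d\log n\Delta)^{O(1)}$ and total time $n^{1+\varepsilon}(d\log n\Delta)^{O(1)}$.*

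## 3 Approximate Nearest Neighbor

Theorem 1 has a large approximation factor. Searching within its groups gives any factor above one, with the exponents of [4].

**Theorem 4.** *Fix $c>1$, $\varepsilon>0$ and $\rho_q,\rho_u\ge0$ such that*

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}. \tag{2}$$

*Given $n$ points in $\mathbb R^d$ and $r>0$, a deterministic algorithm builds a data structure in time and space $n^{1+\rho_u+\varepsilon}d^{O(1)}$. Every query $q\in\mathbb R^d$ is answered deterministically in time $n^{\rho_q+\varepsilon}d^{O(1)}$. If some data point is within $r$ of $q$, the answer is a data point within $cr$.*

Three choices of exponents are of particular interest.

| Goal | $\rho_u$ | $\rho_q$ |
|---|---|---|
| Least memory | $0$ | $(2c^2-1)/c^4$ |
| Balanced | $1/(2c^2-1)$ | $1/(2c^2-1)$ |
| Fastest query | $(2c^2-1)/(c^2-1)^2$ | $0$ |

Hamming distance is squared Euclidean distance, so the balanced exponent in Hamming space is $1/(2c-1)$.

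The key step is a projection under which no large set of unit vectors acquires a much longer centroid (Lemma 6). A dense cap in the projection therefore reveals a cluster in the original space, which we can enclose in a smaller ball. Once no dense cap remains, we construct filters that work for all queries. The projected dimension is only $O(\log K)$, so these filters come from a linear program of size $K^{O(1)}$.

For facility assignment, the following form is the most convenient.

**Corollary.** *With the parameters of Theorem 4, a set of up to $\kappa$ facilities in $\{1,\dots,\Delta\}^d$ can be maintained deterministically under insertions, in amortized time $\kappa^{\rho_u+\varepsilon}(d\log 2\Delta)^{O(1)}$. Every query in the grid receives a $c$-approximate nearest facility in time $\kappa^{\rho_q+\varepsilon}(d\log 2\Delta)^{O(1)}$.*

The insertions and queries may depend arbitrarily on earlier answers, so the issue of correlated errors does not arise.

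## 4 Discussion of Results

When $d=n^{o(1)}$, randomness is not needed to reach the hashing exponents, or to approximate k-means within a constant in time $n^{1+\varepsilon}$ on polynomially bounded grids.

The results are theoretical, and we report no experiments. The exponent of $d$ grows as $\varepsilon$ decreases. Our k-means ratio is worse than the randomized ratio in [18], and Theorem 3 needs more memory than the $O(k\log n)$ points stored in [26]. We leave open whether deterministic algorithms can close these gaps.

## A Proof of Theorem 1

Throughout, $K\ge d$ and $K$ exceeds a sufficiently large constant. We begin with a variant of derandomized dimension reduction [13].

**Lemma 1.** *Fix $\xi\in(0,1/2]$. Let $t=O(\log K)$ satisfy $t\ge C_0\xi^{-2}\ln K$, where $C_0$ is a large absolute constant. Given a list of $N$ vectors, we can find $G$ in time $NK^{O(1)}$ so that all but $K^{-6}N$ entries $v$ are* preserved, *meaning that*

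$$\big|\,\|A_bv\|^2-\|v\|^2\big|\le\xi\|v\|^2\quad\text{for every }b.$$

*Proof.* Zero vectors are always preserved, so discard them and normalize the others. Let $p$ be the least even integer above $7\log_2K$, and put $\Phi=\sum_{v,b}(\|A_bv\|^2-1)^p$.

For uniformly random $G$, the quantity $\|A_bv\|^2-1$ is an average of $t$ independent centered variables with bounded subexponential norm. By Bernstein's moment inequality, its $L^p$ norm is $O(\sqrt{p/t}+p/t)\le\xi/2$. Thus $\mathbb E\Phi\le Nd(\xi/2)^p$.

Fix the entries of $G$ one at a time without increasing the conditional expectation of $\Phi$. To evaluate one term of that expectation, compute the first $2p$ moments of each row sum by repeated binomial convolution. Then combine the independent rows in the same way. This takes time polynomial in $d,t,p$.

Each unpreserved entry contributes more than $\xi^p$ to the final $\Phi$. There are therefore at most $Nd2^{-p}\le NK^{-6}$ of them. □

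To use the lemma on $m$ points, pad their index set to size $m'=\lceil\sqrt m\rceil^2\le4m$. A power of the lazy Gabber–Galil expander [14] on these indices has degree $K^{O(1)}$ and nontrivial normalized eigenvalues at most $K^{-6}$ in absolute value. Let $E$ be its multiset of directed edges. For any function $f$ with values in a Hilbert space, the spectral bound gives

$$\Big|\operatorname*{avg}_{(i,j)\in E}\langle f(i),f(j)\rangle-\big\|\operatorname*{avg}_i f(i)\big\|^2\Big|\le K^{-6}\operatorname*{avg}_i\|f(i)\|^2. \tag{3}$$

**Lemma 2.** *Given $m$ points, we can find $G$ with $t=\lceil4C_0\ln K\rceil$ in time $mK^{O(1)}$ with the following property. If $S$ consists of at least $m/K$ of the points and some $A_bS$ has diameter at most $W$, then at least half of $S$ lies within $60W$ of its coordinatewise median.*

*Proof.* Pad with arbitrary points. Apply Lemma 1 with $\xi=1/2$ to the differences $x_i-x_j$ for $(i,j)\in E$.

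Put $\sigma=|S|/m'\ge1/(4K)$. By (3), applied to the indicator of $S$, at least a $\sigma^2-2K^{-6}$ fraction of the edges are preserved and have both ends in $S$. These edges have length at most $2W$.

The kernel $\psi(x,y)=\exp(-\|x-y\|^2/(20W)^2)$ is positive definite, so it is the inner product of unit feature vectors. It is positive everywhere and at least $0.99$ on the edges just described. Applying (3) to the feature vectors, set to zero outside $S$, gives

$$\sigma^2\operatorname*{avg}_{x,y\in S}\psi(x,y)\ge0.99(\sigma^2-2K^{-6})-K^{-6}\ge0.98\sigma^2.$$

Hence some $x\in S$ has $\operatorname{avg}_y(1-\psi(x,y))\le0.02$. At least three quarters of $S$ then lies within $20W$ of $x$. Call these points *inliers*.

Let $z$ be the median. In each coordinate $i$, at least half of the points $y\in S$ satisfy $|y_i-x_i|\ge|z_i-x_i|$, and so at least $|S|/4$ inliers do. Summing over coordinates gives $(|S|/4)\|z-x\|^2\le|S|(20W)^2$. Thus $\|z-x\|\le40W$, and every inlier is within $60W$ of $z$. □

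We now fix the parameters. The number of vectors $e\in\mathbb Z^t$ with $\|e\|_1\le2t/W$ is at most

$$\sum_{e\in\mathbb Z^t}W^{2t/W-\|e\|_1}=W^{2t/W}\Big(\frac{W+1}{W-1}\Big)^t=K^{O(\log W/W)}.$$

Choose an integer $W=O(\eta^{-2})$, at least $2$, for which this is at most $K^\eta$. Then choose $K=d^{O(1)}$ with $K^\eta\ge dW$, and put $R=60W$.

**Correctness.** Suppose the search visits a node containing a point $x$ with $\|q-x\|\le1$. If $x$ belongs to a group of that node, it is listed.

Otherwise, (1) gives a $b$ with $\|A_b(q-x)\|\le1$. Then $\|GD_b(q-x)\|_1\le t$, so the rounded vectors differ by at most $2t$ in $\ell_1$. For integers $a,a'$, the average over $j$ of $|\lfloor(a+j)/W\rfloor-\lfloor(a'+j)/W\rfloor|$ equals $|a-a'|/W$. Some $j$ therefore has $\|\varphi_{b,j}(q)-\varphi_{b,j}(x)\|_1\le2t/W$, and the search enters a child containing $x$. Children are strictly smaller than their parent, so $x$ is eventually listed.

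**Cost.** The image of a cell under its $A_b$ has diameter at most $W$. By Lemma 2, each group removes at least $m/(2K)$ points. Consequently, for a node of size $m$:

- It has at most $2K$ groups.
- Each child has fewer than $m/K$ points.
- The children have total size at most $dWm\le K^\eta m$.
- A search enters at most $dWK^\eta\le K^{2\eta}$ children.

The depth is at most $\log_Kn$. The nodes thus have total size at most $2n^{1+\eta}$, and a search visits at most $2n^{2\eta}$ of them. With cells kept in sorted order, a node costs $mK^{O(1)}\log 2n$ to build and $K^{O(1)}\log 2n$ to visit. This proves Theorem 1. □

## B Proofs of Theorems 2 and 3

### B.1 Finding facilities

**Lemma 3.** *Given $N$ points and $r>0$, we can compute a set $Z$ of $k^{1+O(\eta)}d^{O(1)}$ points in time $Nk^{O(\eta)}(d\log 2N)^{O(1)}$ with the following property. If $X$ consists of at least $N/(4k)$ input points and has diameter at most $r$, then all of $X$ lies within $(R+1)r$ of $Z$. If the input lies in the integer grid, so does $Z$.*

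*Proof.* Scale so that $r=1$, and put $J=\lceil\log_K(8k)/(1-2\eta)\rceil$. Run Algorithm 1, expanding only nodes with at least $NK^{-J}$ points. Let $Z$ consist of the group centers. Their coordinates are coordinates of input points.

The depth is at most $J$, and the total size is at most $2NK^{\eta J}$. So at most $2K^{(1+\eta)J}$ nodes are expanded. Since $K^J\le K(8k)^{1+4\eta}$, the size and time bounds follow.

Fix $q\in X$, and suppose no point of $X$ enters a group. By the correctness argument in Appendix A, every point of $X$ lies in an unexpanded node reached by the search for $q$. There are at most $2K^{2\eta J}$ such nodes. Therefore $|X|<2NK^{-(1-2\eta)J}\le N/(4k)$, a contradiction. Some point of $X$ is thus within $R$ of $Z$. □

### B.2 Reducing to k centers

Write $B(x,r)$ for the set of input points within distance $r$ of $x$.

**Lemma 4.** *There is a constant $C=O(R/\eta)$ such that, for $N$ points and any $r>0$, we can compute the following in time $N^{1+O(\eta)}d^{O(1)}$: a partition of the points, and for each point $x$ a list of parts whose union $U_r(x)$ satisfies $B(x,r)\subseteq U_r(x)\subseteq B(x,Cr)$.*

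*Proof.* Build the tree at radius $r$ and search for every input point. Enlarge each group by adding the points that list it and lie within $(R+1)r$ of its center. The resulting sets have diameter at most $(2R+2)r$ and total size $V\le N^{1+3\eta}d^{O(1)}$. Any two points within distance $r$ share a set.

We form the parts by region growing, as in [23]. Let $\operatorname{vol}(X)$ be the total size of the sets meeting $X$. Let $X_0$ consist of one point not yet in a part. Let $X_{i+1}$ consist of all points not yet in a part that share a set with a point of $X_i$. At the first $i$ with $\operatorname{vol}(X_{i+1})\le V^\eta\operatorname{vol}(X_i)$, make $X_{i+1}$ a part. This happens with $i\le1/\eta$, so the part has diameter $O(Rr/\eta)$.

The sets meeting $X_i$ are now exhausted and meet no later part. The volumes of all the parts therefore sum to at most $V^{1+\eta}$. This bounds the work up to a factor $O(1/\eta)$.

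For each $x$, list the parts that meet a set containing $x$. The total length of these lists is also at most $V^{1+\eta}$, and both inclusions follow. □

The parts are disjoint. We can therefore compute sums and maxima over all the $U_r(x)$ in time linear in the total list length.

**Lemma 5.** *For $N$ positively weighted points in $\{1,\dots,\Delta\}^d$, we can find at most $k$ centers among them, and an assignment of cost $\eta^{-O(1)}\mathrm{OPT}$, in time $N^{1+O(\eta)}(d\log2\Delta)^{O(1)}$.*

*Proof.* The algorithm and charging argument adapt [20, 12]. Merge coincident points. Take $C\ge1$ from Lemma 4, and use radii $r_i=(8C)^i/(32C^3)$ for $i=0,1,\dots$, up to the first one exceeding $\sqrt d\Delta$.

The *value* of a pair $(x,i)$ is $r_i^2\,w(U_{r_i}(x))$. It is nondecreasing in $i$. For $i>0$, the *successor* of $(x,i)$ is a pair $(y,i-1)$ of largest value with $y\in U_{3Cr_i}(x)$. Initially all pairs are alive. Repeat the following $k$ times, or until no pair is alive.

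1. Take an alive pair of largest value, called the *head*. Follow successors down to a pair $(z,0)$. These pairs form a *chain*.
2. Make $z$ a center. For every $i$, kill all pairs $(y,i)$ with $y\in U_{16C^2r_i}(z)$.

Lemma 4 supplies the values and successors. Each part needs to be killed only once per level, so the time bound holds. Along a chain, the total movement from level $i$ downward is at most $6C^2r_i$.

Let $Z$ be the set of centers. A pair $(x,0)$ dies only if $x\in Z$, so the cost is zero if no pair survives. Otherwise there are $k$ chains. Let $v^*$ be the largest surviving value. Every head has value at least $v^*$. Define the *tail* of a chain to be the suffix that starts at its last pair of value at least $v^*$.

**Tails are separated.** We claim that pairs $(x,j)$ and $(x',j')$ in different tails satisfy

$$\|x-x'\|>2C(r_j+r_{j'}). \tag{4}$$

Suppose not. Let $(x,j)$ belong to the earlier chain, and let $(h,i)$ be the head of the later one, so that $j'\le i$.

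- If $i\ge j$, then $h$ is within $(12C^2+4C)r_i\le16C^2r_i$ of the earlier center. So $(h,i)$ was already dead.
- If $i<j$, then $\|h-x\|\le2Cr_j+8C^2r_i\le3Cr_j$. The successor of $(x,j)$ then has value at least that of $(h,j-1)$, which is at least $v^*$. This contradicts the definition of the tail.

**The cost to be charged.** Let $O$ be an optimal set of $k$ centers, and put $M=512C^4$. For $o\in O$, define

$$\delta_o=\operatorname{dist}(o,Z),\qquad I_o=B(o,\delta_o/M),\qquad \pi_o=\delta_o^2\,w(I_o).$$

A point served by $o$ and lying outside $I_o$ pays at most $(M+1)^2$ times its optimal cost. The points of $I_o$ pay at most $4\pi_o$ in total. It remains to bound $\sum_o\pi_o$.

If $\pi_o>0$, choose $y\in I_o$. Then $y\notin Z$, which gives $\delta_o\ge1/2$ and $\operatorname{dist}(y,Z)\ge\max(1,\delta_o/2)$. Take the largest $i$ with $16C^3r_i<\operatorname{dist}(y,Z)$. The pair $(y,i)$ survives. Maximality gives $r_i\ge2\delta_o/M$, so $I_o\subseteq U_{r_i}(y)$. Hence

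$$\pi_o\le M^2v^*. \tag{5}$$

**The charging.** Say that $o$ *touches* $(x,j)$ if $\|o-x\|\le2Cr_j$. For each tail containing a touched pair, take its last touched pair $(x,j)$, and match the tail to a center $o$ touching that pair. By (4), different tails are matched to different centers.

For a matched center we have $\delta_o\le8C^2r_j$. If $j=0$, then $\delta_o<1/2$, and so $\pi_o=0$. If $j>0$, any $y\in I_o$ lies within $3Cr_j$ of $x$ and satisfies $I_o\subseteq B(y,r_{j-1})$. The successor of $(x,j)$ is then untouched and has value at least $r_{j-1}^2w(I_o)\ge\pi_o/M^2$. Charge $\pi_o$ to it.

There are as many unmatched centers as wholly untouched tails. Using (5), charge each unmatched center to the first pair of a separate such tail.

For a charged pair $(x,j)$, every point of $U_{r_j}(x)$ is at distance at least $r_j$ from $O$. These sets are disjoint by (4). The charged values thus sum to at most OPT, and $\sum_o\pi_o\le M^2\mathrm{OPT}$.

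Finally, apply Theorem 1 to $Z$ at doubling radii, starting below $1/(2R+1)$. This assigns each point to a center within $2(2R+1)$ times its distance to $Z$. □

### B.3 Proof of Theorem 2

Step 1 of Algorithm 2 is done by sorting. If it does not return, some optimal cluster contains two distinct integer points, so $\mathrm{OPT}\ge1/2$.

Let $a_1\ge\dots\ge a_n$ be the distances of the points to the optimal centers. Consider a round of step 2 with $N$ unassigned points, and put $a=a_{\lceil N/4\rceil}$. Fewer than $N/4$ points have distance greater than $a$. The others form at most $k$ sets of diameter at most $2a$, and the sets smaller than $N/(4k)$ contain at most $N/4$ points in total.

By Lemma 3, every trial with $r\ge2a$ succeeds. The successful radius is therefore at most $\max(4a,1/n)$, and the round costs $O(R^4)\,N(a^2+n^{-2})$.

The value of $N$ at least halves in each round. Also, $Na^2\le8\sum_j a_j^2$, where the sum is over $\lceil N/4\rceil/2<j\le\lceil N/4\rceil$. Each $j$ occurs in at most three rounds, because its occurrence requires $j\le N<8j$. The total cost $\mu$ of step 2 is thus $O(R^4)\mathrm{OPT}$.

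The weighted facilities have optimal cost at most $2\mu+2\mathrm{OPT}$. If $\gamma$ is the ratio in Lemma 5, the final assignment costs at most $2\mu+2\gamma(2\mu+2\mathrm{OPT})$.

There are $O(\log n)$ rounds, each with $O(\log nd\Delta)$ trials. A trial costs $nk^{O(\eta)}(d\log n)^{O(1)}$. The number of facilities used is at most $\min(n,\,k^{1+O(\eta)}d^{O(1)}\log n)$, so step 3 takes time $nk^{O(\eta)}(d\log n\Delta)^{O(1)}$. Taking $\eta$ to be a small absolute multiple of $\varepsilon$ completes the proof. □

### B.4 Proof of Theorem 3

We use the hierarchy of [15], with $h=\lceil1/\eta\rceil$ levels and fan-in $F=\lceil n^\eta\rceil$. Level $0$ collects $kF$ stream points, and each higher level collects $F$ batches. A full buffer is clustered by Lemma 5, and its weighted centers pass upward as one batch. At the end we flush the buffers in order. Since $F^h\ge n$, the last level emits a single batch, which is the output.

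Let $c_i$ be the cost of all points entering level $i$, measured against the optimal centers for the stream. Let $\mu_i$ be the total assignment cost at that level. Then $c_0=\mathrm{OPT}$, $\mu_i\le\gamma c_i$, and $c_{i+1}\le2c_i+2\mu_i$. The output costs at most $h\sum_i\mu_i=O_\eta(\mathrm{OPT})$.

Each buffer holds at most $\min(n,kF)$ points, and each level processes at most $n$ points in total. Lemma 5 gives the time and memory bounds when $\eta$ is small enough. □

## C Proof of Theorem 4

### C.1 Parameters

Scale the query radius to $1$. Increasing both exponents by $\varepsilon/2$ makes (2) strict, so it also holds for a slightly smaller $c$. We can then decrease the exponents until equality holds. It therefore suffices to assume equality and to obtain approximation $c(1+O(\eta))$ with exponents $\rho_q+O(\eta)$ and $\rho_u+O(\eta)$, for every sufficiently small $\eta$. In this appendix, the constants in $O(\eta)$ depend only on $c$.

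Put $\alpha=1-1/c^2$ and $\beta=\alpha+\sqrt{\rho_u(1-\alpha^2)}$. Equality in (2) reads $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}=\sqrt{1-\alpha^2}$. It follows that $\alpha\le\beta\le1/\alpha$ and

$$1+\rho_u-\beta^2=\rho_q,\qquad \beta-\sqrt{\rho_u\rho_q}=\alpha(1+\rho_u). \tag{6}$$

We choose $K$ and $t$ afresh. Set

$$\xi=\eta^2/16,\qquad s=\sqrt{2\ln K},\qquad t=\lceil C_1\ln K\rceil,$$

where $C_1$ is large in terms of $c$ and $\eta$. Take $K=d^{O(1)}$ sufficiently large, with $K^\eta\ge d$ and $\eta s\ge1$.

Let $\mathcal N$ be a $\theta$-net of the unit sphere in $\mathbb R^t$, where $\theta=\eta s/(4\sqrt t)\le\eta$. Let $\Gamma$ consist of the points of the grid $(\eta s/\sqrt t)\mathbb Z^t$ with norm at most $4\sqrt t$. Since $\theta$ is bounded below by a constant, a volume bound shows that both sets can be constructed from grids, with size and time $2^{O(t)}=K^{O(1)}$.

### C.2 Centroids and filters

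**Lemma 6.** *Given at most $m$ unit vectors in $\mathbb R^d$, we can find $G$ in time $mK^{O(1)}$ such that:*

1. *At most $m/K$ of the vectors $y$ have $\|A_by\|<1/2$ for some $b$.*
2. *Every subset $S$ of size at least $m/K$, with centroid $\mu_S$, satisfies $\|A_b\mu_S\|^2\le\|\mu_S\|^2+2\xi$ for all $b$.*

*Proof.* Pad with zero vectors to size $m'$. Apply Lemma 1 to the list containing $y_i$, $y_i+y_j$ and $y_i-y_j$ for each $(i,j)\in E$. By regularity, at most $3K^{-6}m'\le m/K$ of the $y_i$ are unpreserved. This proves the first claim.

On all but a $3K^{-6}$ fraction of the edges, polarization gives $\langle A_by_i,A_by_j\rangle\le\langle y_i,y_j\rangle+\xi$. On the other edges the excess is at most $d+1$, because $\|A_bv\|^2\le d\|v\|^2$ always holds.

Put $\sigma=|S|/m'\ge1/(4K)$. Apply (3) to the three functions $\mathbf 1_S(i)A_by_i$, $\mathbf 1_S(i)y_i$ and $\mathbf 1_S(i)$. This gives

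$$\sigma^2\|A_b\mu_S\|^2\le\sigma^2(\|\mu_S\|^2+\xi)+10dK^{-6}.$$

For large $K$, the last term is at most $\xi\sigma^2$. □

**Lemma 7.** *Let $Y$ be a multiset of at most $m$ unit vectors in $\mathbb R^t$. Suppose that, for each $u\in\mathcal N$, fewer than $m/K$ of them satisfy $\langle u,y\rangle\ge\eta$. In time $mK^{O(1)}$ we can find $F\subseteq\Gamma$ such that:*

1. *For all unit vectors $q,y$ with $\langle q,y\rangle\ge\alpha$, some $g\in F$ has $\langle g,y\rangle\ge s$ and $\langle g,q\rangle\ge\beta s$.*
2. *For every unit vector $q$, at most $K^{\rho_q+O(\eta)}$ members $g\in F$ have $\langle g,q\rangle\ge\beta s$.*
3. *$|F|\le K^{1+\rho_u+O(\eta)}$.*
4. *For each $g\in F$, at most $mK^{-1+O(\eta)}$ members $y\in Y$ have $\langle g,y\rangle\ge s$.*

*Proof.* Call $g\in\Gamma$ *light* if it satisfies property 4 with a sufficiently large hidden constant. We find the light vectors by enumeration. Consider nonnegative weights $w_g$ on them, subject to three kinds of constraint:

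- **Covering.** For $q,y\in\mathcal N$ with $\langle q,y\rangle\ge\alpha-2\eta$, the vectors with $\langle g,y\rangle\ge(1+\eta)s$ and $\langle g,q\rangle\ge(\beta+\eta)s$ have total weight at least $1$.
- **Packing.** For $q\in\mathcal N$, the vectors with $\langle g,q\rangle\ge(\beta-\eta)s$ have total weight at most $K^{\rho_q+O(\eta)}$.
- **Size.** The total weight is at most $T=K^{1+\rho_u+O(\eta)}$.

To see that this linear program is feasible, round a standard Gaussian vector $X\in\mathbb R^t$ to the grid that defines $\Gamma$. Rounding moves it by at most $\eta s$. Let $w_g$ be $T$ times the probability of obtaining $g$. The size constraint holds. Each packing sum is at most $TK^{-(\beta-2\eta)^2}$, which is small enough by (6).

For covering, fix $q,y$ and a plane $\Pi$ through the origin containing them. Put $\ell=\sqrt{1+\rho_u}$, $\phi_1=\arccos(1/\ell)$ and $\phi_2=\arccos(\beta/\ell)$. By (6), $\cos(\phi_1+\phi_2)=\alpha$. Some direction on the arc from $y$ to $q$ is therefore within angle $\phi_1$ of $y$ and within angle $\phi_2+O(\eta)$ of $q$. Scaling it gives $h\in\Pi$ with

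$$\langle h,y\rangle\ge1+3\eta,\qquad\langle h,q\rangle\ge\beta+3\eta,\qquad\|h\|\le\ell+O(\eta).$$

The component $X_\Pi$ lies within distance $1$ of $sh$ with probability at least

$$\tfrac12\exp\big(-(s\|h\|+1)^2/2\big)\ge K^{-1-\rho_u-O(\eta)}.$$

On this event, the rounded vector meets both thresholds in the covering constraint. We show that, conditioned on any such $X_\Pi$, it is a light member of $\Gamma$ with probability at least $1/2$.

Take an orthonormal basis $e_1,e_2$ of $\Pi$, and apply the hypothesis to the net points nearest to $\pm e_1,\pm e_2$. All but $4m/K$ members $y'\in Y$ have $|\langle y',e_i\rangle|\le2\eta$ for both $i$, and hence $\langle X_\Pi,y'\rangle\le O(\eta)s$. For such a $y'$ to reach the threshold $s$, we need $\langle X_{\Pi^\perp},y'\rangle\ge(1-O(\eta))s$. This has probability at most $K^{-1+O(\eta)}$. By Markov's inequality, the bound in property 4 holds with probability at least $3/4$.

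Also, $\|X_{\Pi^\perp}\|\le2\sqrt t$ with probability at least $3/4$. When it does, the rounded vector belongs to $\Gamma$, because $C_1$ is large. Both events hold with probability at least $1/2$, so a suitable $T$ satisfies all the covering constraints.

The program has size $K^{O(1)}$, so we can solve it deterministically in time $K^{O(1)}$. Now consider selecting each $g$ independently with probability $\min(1,Lw_g)$, for a large $L=O(\log K)$. By Chernoff bounds and a union bound, with positive probability every covering constraint receives a vector, and each upper bound is exceeded by at most a factor $O(L)\le K^\eta$. The method of pessimistic estimators [24] finds such a selection $F$ deterministically in time $K^{O(1)}$.

Finally, replacing unit vectors by their nearest net points changes their mutual inner product by at most $2\eta$. It changes an inner product with any $g\in\Gamma$ by at most $\eta s$. Properties 1 and 2 therefore hold for all unit vectors. □

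### C.3 The data structure

Apply Theorem 1. On each group, run Algorithm 3 with the group's center and radius $R$. In every call, $Q$ lies in the ball with center $z$ and radius $r$. Empty children are omitted.

**Algorithm 3** CapTree$(Q,z,r)$

1. Let $m=|Q|$. If $r\le(c-1)/2$, store one point and stop.
2. Move the points within $(1-\eta)r$ of $z$ to a child with center $z$ and radius $(1-\eta)r$.
3. For the other points, put $\hat x=(x-z)/\|x-z\|$, and choose $G$ for these vectors by Lemma 6. Move the points with some $\|A_b\hat x\|<1/2$ to a child with the same ball. For the rest, put $x_b=A_b\hat x/\|A_b\hat x\|$.
4. Write $\mu_S$ for the mean of $\hat x$ over $S$. Call a set $S$ of at least $m/K$ remaining points *dense* if either of the following holds:
   - $S$ consists of all remaining points with $\langle u,x_b\rangle\ge\eta$, for some $b$ and some $u\in\mathcal N$.
   - $S$ consists of all remaining points, and $\|\mu_S\|\ge\eta/4$.

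   While a dense set $S$ exists, put $v=\mu_S/\|\mu_S\|$. Move the points of $S$ with $\langle\hat x,v\rangle\ge\eta/8$ to a child with center $z+\eta rv/16$ and radius $r\sqrt{1-\eta^2/256}$.
5. If fewer than $m/K$ points remain, move them to a child with the same ball and stop.
6. Store the remaining set $Q'$ in a balanced binary tree. Each subtree records its count, vector sum and sum of squared norms.
7. For each $b$, obtain $F_b$ from Lemma 7, applied to the vectors $x_b$ for $x\in Q'$. For each $g\in F_b$, create a child with the same ball on $\{x\in Q':\langle g,x_b\rangle\ge s\}$.

We check that step 4 is valid. A dense set of the first kind has $\|A_b\mu_S\|\ge\eta/2$. By Lemma 6, it too has $\|\mu_S\|\ge\eta/4$. In both cases, at least an $\eta/8$ fraction of $S$ is therefore moved, and the loop runs at most $8K/\eta$ times.

A moved point has $\|x-z\|\ge r/2$, so $\langle x-z,v\rangle\ge\eta r/16$. Its squared distance to the new center is at most $r^2-(\eta r/16)^2$, as required. When the loop ends, the hypothesis of Lemma 7 holds for every $b$.

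**Queries.** A query $q$ searches the cap tree of each group listed by Theorem 1. At a node that stopped in step 1, it inspects the stored point. At any other node, it enters all children made in steps 2–5. If the node reached step 6, the query also does the following.

- It descends the binary tree, always choosing the subtree with the smaller mean squared distance to $q$, and inspects the point reached. The squared distance to that point is at most the mean over $Q'$.
- For each $b$ with $A_b(q-z)\ne0$, it normalizes this vector to $q_b$. It enters the children $(b,g)$ with $\langle g,q_b\rangle\ge\beta s$.

The answer is the closest point inspected.

### C.4 Correctness

Let $x$ be a data point with $\|q-x\|\le1$. The search reaches the root of a cap tree containing $x$. We show that at each visited node containing $x$, it either inspects an acceptable answer or enters a child containing $x$.

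If the node stopped in step 1, its stored point is within $1+2r\le c$ of $q$. If $x$ was moved in steps 2–5, its child is entered. So suppose $x\in Q'$, and put $a=\|q-z\|$ and $a'=\|x-z\|$.

**Case 1: $a^2+a'^2<c^2$.** The set $Q'$ is not dense, and its points are at distance between $(1-\eta)r$ and $r$ from $z$. Its centroid is therefore within $2\eta r$ of $z$. The mean squared distance from $q$ to $Q'$ is at most

$$a^2+r^2+4\eta ar\le(1+2\eta)(a^2+r^2)\le\frac{1+2\eta}{(1-\eta)^2}\,c^2.$$

The binary tree supplies a point within $c(1+O(\eta))$ of $q$.

**Case 2: $a^2+a'^2\ge c^2$.** Here $a>0$, since otherwise $a'\le1$. With $\hat q=(q-z)/a$,

$$\langle\hat q,\hat x\rangle\ge\frac{a^2+a'^2-1}{2aa'}\ge1-\frac1{a^2+a'^2}\ge\alpha.$$

Identity (1) and the Cauchy–Schwarz inequality give

$$\sum_b\Big(\langle A_b\hat q,A_b\hat x\rangle-\alpha\|A_b\hat q\|\,\|A_b\hat x\|\Big)\ge0.$$

Terms with $A_b\hat q=0$ vanish, and by (1) not all terms are of this kind. Hence some $b$ has $A_b\hat q\ne0$ and $\langle q_b,x_b\rangle\ge\alpha$. By property 1 of Lemma 7, the search enters a child containing $x$.

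### C.5 Space and time

Call the edges created in steps 2 and 4 *shrinking*, and all other edges *splitting*.

A node has at most $K^2$ shrinking children, and their point sets are disjoint. Each shrinking edge multiplies the radius by at most $\sqrt{1-\eta^2/256}$. The radius starts at $R$, and construction stops at radius $(c-1)/2$. A path thus has at most $H$ shrinking edges, where $H$ depends only on $c$ and $\eta$.

By Lemmas 6 and 7, and because $d\le K^\eta$, the splitting children of a node of size $m$ satisfy the following:

- Each has at most $mK^{-1+O(\eta)}$ points.
- Their total size is at most $mK^{\rho_u+O(\eta)}$.
- Any query enters at most $K^{\rho_q+O(\eta)}$ of them.

A path consequently has at most $J=(1+O(\eta))\log_Kn$ splitting edges.

Classify the nodes by the sequence of edge types leading to them from the root. There are at most $(J+2)^{H+1}$ sequences, which is polylogarithmic in $n$. For a group of size $N$, the nodes with a given sequence have total size at most

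$$NK^{(\rho_u+O(\eta))J}\le Nn^{\rho_u+O(\eta)}.$$

The number of them visited by a query is at most

$$K^{2H}K^{(\rho_q+O(\eta))J}\le K^{2H}n^{\rho_q+O(\eta)}.$$

A node of size $m$ costs $mK^{O(1)}\log2n$ to build and $K^{O(1)}\log2n$ to visit. By Theorem 1, the groups have total size at most $n^{1+2\eta}d^{O(1)}$, and a query lists at most $n^{3\eta}d^{O(1)}$ of them. Since $K=d^{O(1)}$, construction takes time and space $n^{1+\rho_u+O(\eta)}d^{O(1)}$, and every query takes time $n^{\rho_q+O(\eta)}d^{O(1)}$. This proves Theorem 4. □

### C.6 Proof of the Corollary

As in Section C.1, a small increase in the exponents allows a factor $c'<c$. Build a structure for each radius in a geometric sequence with ratio $c/c'$, running from below $1/c$ to above $\sqrt d\Delta$. There are $O(\log 2d\Delta)$ radii.

Return the closest of the answers. If the query coincides with a facility, the smallest radius finds that facility, since distinct grid points are at distance at least $1$. Otherwise, the first radius at least as large as the nearest distance gives a $c$-approximation.

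For insertions, use the logarithmic method [8]: keep static structures whose sizes are distinct powers of two, and rebuild when equal sizes merge. This multiplies the amortized insertion time and the query time by $O(\log\kappa)$, which is absorbed in $\kappa^\varepsilon$. □
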